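# Convergence of Topological Compensation via a Single Averaged Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological compensation (TOP) trains a graph neural network (GNN) on mini-batches by reconstructing out-of-batch embeddings from in-batch ones. Shi et al. (2025) proved that, under message invariance, it reaches an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-4})$ iterations. Their proof, like the shortest standard proof for stochastic gradient descent (SGD), bounds the loss by a quadratic and derives a descent inequality for every iteration. We give a proof that uses neither. It represents the whole run by one function of one real variable, the *averaged step*, and applies the mean value theorem once. After an identity for the mean gradient, the argument consists of two displayed formulas. It proves the full theorem with smaller constants, through a bound valid for every learning rate.

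## 1 Introduction

Mini-batch training makes GNNs usable on graphs too large for a GPU. However, the embeddings of a batch depend on nodes outside it, whose number can grow exponentially with depth. TOP (Shi et al., 2025) replaces the outside embeddings by a function of the inside ones. The replacement is *message-invariant* if it is exact for all parameters. In that case, their Theorem 5.1 shows that TOP converges at the rate of SGD.

The original proof has several stages. It establishes unbiasedness by contradiction, and derives a quadratic upper bound on the loss (the *descent lemma*) by integration. It then splits each stochastic gradient into mean and noise, removes the cross term by conditioning, and bounds the noise. Finally, it sums the resulting inequalities under a restriction on the learning rate. The analysis of SGD by Reddi et al. (2016) avoids the splitting and the restriction, but keeps the descent lemma and the inequality for each iteration.

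In this paper, we average first and estimate afterwards. The theorem concerns the iterate at a uniformly random time $R$, so we examine only the step taken at that time. In a run of $N$ steps, this step lowers the loss by $\mathcal O(1/N)$ on average. Hence the average slope is small at some point along the step. The step is short, so the slope is also small at its start, where it is a constant multiple of the expected squared gradient norm. The resulting proof uses only the mean value theorem and the Cauchy–Schwarz inequality.

## 2 Related Work

Three lines of work bear on our proof.

**Convergence of mini-batch GNN training.** VR-GCN (Chen et al., 2018) uses historical embeddings and attains the rate $\mathcal O(\varepsilon^{-4})$. Shi et al. (2025) adapt its proof to TOP. The algorithm, the notion of message invariance, and the theorem reproved here are all due to Shi et al.

**Nonconvex SGD.** Ghadimi and Lan (2013) prove the $\mathcal O(\varepsilon^{-4})$ rate for a randomly selected iterate. For bounded stochastic gradients, the shortest earlier proof we know is the version of their argument in Reddi et al. (2016, Theorem 1 and Appendix A). It is the closest earlier work, and we compare with it in Section 5.2.

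**Averaging along a trajectory.** A time average changes by only $\mathcal O(1/N)$ under a shift of one step. This is the classical device of Krylov and Bogolyubov (1937). In nonsmooth optimization, Zhang et al. (2020) and Cutkosky et al. (2023) express changes of the loss exactly through gradients at intermediate points, and the latter sum these identities before estimating them. We use both ideas. Their algorithms query the intermediate points, whereas ours appear only in the proof.

## 3 Preliminaries

Section 3.1 fixes notation, and Section 3.2 recalls TOP.

### 3.1 Notations

The graph has nodes $\mathcal V=\{1,\dots,n\}$, features $\mathbf X$, labels $y_i$, and normalized adjacency matrix $\widetilde{\mathbf A}=(\mathbf D+\mathbf I)^{-1/2}(\mathbf A+\mathbf I)(\mathbf D+\mathbf I)^{-1/2}$. A batch $\mathcal B\subseteq\mathcal V$ has $b$ nodes, and $\mathcal N^c_{\mathcal B}$ is the set of its neighbors outside $\mathcal B$. Subscripts select rows and columns. The parameters $\mathcal W=(\mathbf W^{(l)})_{l=0}^{L-1}$ are treated as one Euclidean vector.

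### 3.2 Topological Compensation

The full network computes $\mathbf H^{(0)}=\mathbf X$ and $\mathbf H^{(l+1)}=\sigma(\widetilde{\mathbf A}\mathbf H^{(l)}\mathbf W^{(l)})$. On a batch $\mathcal B$, TOP computes $\widehat{\mathbf H}^{(0)}_{\mathcal B}=\mathbf X_{\mathcal B}$ and

$$
\widehat{\mathbf H}^{(l+1)}_{\mathcal B}
=\sigma\Big(\big(\widetilde{\mathbf A}_{\mathcal B,\mathcal B}\widehat{\mathbf H}^{(l)}_{\mathcal B}
+\widetilde{\mathbf A}_{\mathcal B,\mathcal N^c_{\mathcal B}}\,g(\widehat{\mathbf H}^{(l)}_{\mathcal B})\big)\mathbf W^{(l)}\Big).
\tag{1}
$$

The map $g$ may depend on $\mathcal B$ and $l$. It is *message-invariant* if

$$
g(\mathbf H^{(l)}_{\mathcal B})=\mathbf H^{(l)}_{\mathcal N^c_{\mathcal B}}
\qquad\text{for all }\mathcal W,\text{ all batches }\mathcal B,\text{ and }0\le l<L.
\tag{2}
$$

Write $\mathbf h_i$ and $\widehat{\mathbf h}_i$ for the rows of $\mathbf H^{(L)}$ and $\widehat{\mathbf H}^{(L)}_{\mathcal B}$. The full loss and the TOP gradient are

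$$
\mathcal L(\mathcal W)=\frac1m\sum_{i\in\mathcal V}\ell(\mathbf h_i,y_i),
\qquad
\mathbf d(\mathcal W,\mathcal B)=\nabla_{\mathcal W}\,\frac1b\sum_{i\in\mathcal B}\ell(\widehat{\mathbf h}_i,y_i).
$$

As in the original theorem, these gradients are taken to exist. The statement of Shi et al. has $m=b$, while their unbiasedness claim corresponds to $m=n$. We cover both by carrying the constant $\rho=m/n$.

Training performs the updates

$$
\mathcal W^{(k+1)}=\mathcal W^{(k)}-\eta\,\mathbf d(\mathcal W^{(k)},\mathcal B_k),\qquad k=1,\dots,N.
$$

It returns $\mathcal W^{(R)}$, where $R$ is uniform on $\{1,\dots,N\}$ and independent of the batches. The initial point and the maps $g$ are fixed before training; if they are random, we condition on them. Every expectation below is therefore a finite weighted sum.

## 4 The Averaged Step

Section 4.1 defines the function on which the proof rests. Section 4.2 gives two examples that clarify the scope of the theorem.

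### 4.1 Definition

**Definition 4.1 (Averaged step).** The averaged step of a run is the function

$$
\varphi(t)=\mathbb E\,\mathcal L\big(\mathcal W^{(R)}-t\,\mathbf d(\mathcal W^{(R)},\mathcal B_R)\big),\qquad t\in\mathbb R.
$$

The run itself always uses the learning rate $\eta$, so the distribution being averaged over does not depend on $t$. In particular, $\varphi(0)=\mathbb E\,\mathcal L(\mathcal W^{(R)})$ and $\varphi(\eta)=\mathbb E\,\mathcal L(\mathcal W^{(R+1)})$.

### 4.2 Two Case Studies

Both examples have one layer, the identity activation, and $b=1$. Neither is used in the proof.

**A graph without edges.** Here (2) holds vacuously. Given differentiable functions $f_1,\dots,f_n$, take $x_i=1$, $y_i=i$, $\ell(\mathbf h,i)=f_i(\mathbf h)$, and $m=n$. Then TOP is exactly SGD on $\frac1n\sum_i f_i$. The theorem thus contains the classical result for SGD with bounded gradients. Citing that result would hide the work, so we prove everything directly.

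**A graph with one edge.** Condition (2) is not among the numbered assumptions of the original theorem. It is imposed in the sentence introducing the analysis and again in Theorem D.1 of that paper. It cannot be omitted.

To see this, join two nodes, so that every entry of $\widetilde{\mathbf A}$ is $1/2$. Take features $(1,0)$, labels $(0,1)$, a scalar weight $w$, and $\ell(h,y)=y\sin 2h$. Then $\mathcal L(w)=(\sin w)/m$. Let $g$ be any linear map, such as the least-squares estimate used by TOP. The loss on batch $\{1\}$ vanishes because $y_1=0$. The loss on batch $\{2\}$ vanishes because $g(0)=0$ gives $\widehat h_2=0$. All four numbered assumptions hold with $\gamma=G=2$, yet $\mathbf d\equiv0$. The gradient norm stays at $|\cos w^{(1)}|/m$, which is positive for almost every initial point.

## 5 Convergence of TOP

We state the theorem in Section 5.1 and compare proofs in Section 5.2. The complete proof is in Appendix A.

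### 5.1 Main Theorem

**Theorem 5.1.** Let $g$ satisfy (2), let $\gamma,G>0$, and suppose that:

1. $\mathcal L^*=\inf\mathcal L$ is finite;
2. the batches $\mathcal B_k$ are independent, uniformly random $b$-element subsets of $\mathcal V$;
3. $\nabla\mathcal L$ is $\gamma$-Lipschitz;
4. $\|\mathbf d\|\le G$.

Put $\Delta=\mathcal L(\mathcal W^{(1)})-\mathcal L^*$. Then, for every $\eta>0$ and $N\ge1$,

$$
\rho\,\mathbb E\|\nabla\mathcal L(\mathcal W^{(R)})\|^2\le\frac{\Delta}{N\eta}+\gamma G^2\eta.
\tag{3}
$$

In particular, for every $\varepsilon>0$, we have $\mathbb E\|\nabla\mathcal L(\mathcal W^{(R)})\|\le\varepsilon$ when

$$
\eta=\frac{\rho\,\varepsilon^2}{2\gamma G^2}
\qquad\text{and}\qquad
N\ge\frac{4\gamma G^2\Delta}{\rho^2\varepsilon^4}.
$$

This is the original conclusion, with $\eta=\mathcal O(\varepsilon^2)$ and $N=\mathcal O(\varepsilon^{-4})$. The conditions $\gamma>1$ and $G>1$, and the separate bound on $\|\nabla\mathcal L\|$, are not used. For $\rho=1$, the original proof gives the weaker bound $2\Delta/(N\eta)+8\gamma G^2\eta$, under the restriction $\eta<1/\gamma$.

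### 5.2 Comparison with Earlier Proofs

All three proofs below need the mean of the stochastic gradient, a telescoping sum, and the passage from second to first moments. The table lists the ingredients in which they differ.

| Ingredient | Shi et al. (2025) | Reddi et al. (2016), applied to TOP | This paper |
|---|---|---|---|
| Calculus | descent lemma, proved by integration | descent lemma, quoted | mean value theorem, once |
| Descent inequality for each iteration | yes | yes | no |
| Use of fresh batches | conditioning at each iteration | conditioning at each iteration | one independent pair |
| Mean–noise splitting and noise bound | yes | no | no |
| Restriction on $\eta$ | yes | no | no |

The last two savings are already in Reddi et al. Our further saving is that displays (5) and (6) replace the descent lemma, its proof, and the derivation and summation of the inequalities for individual iterations.

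## 6 Conclusion

The convergence of TOP follows from comparing two slopes of the averaged step. Message invariance identifies the initial slope, and the lower bound on the loss controls the slope at an intermediate point. Smoothness shows that the two differ by at most $\gamma G^2\eta$.

## A Proof for Convergence

We begin with the mean of the TOP gradient. By (2), the true embeddings $\mathbf H^{(l)}_{\mathcal B}$ satisfy recursion (1) with the same initial value. Hence $\widehat{\mathbf h}_i=\mathbf h_i$ for all $i\in\mathcal B$ and all $\mathcal W$. Each node lies in $\mathcal B$ with probability $b/n$, so the expected batch loss is the function $\frac1n\sum_{i\in\mathcal V}\ell(\mathbf h_i,y_i)=\rho\mathcal L$. Differentiating this finite average gives

$$
\mathbb E_{\mathcal B}\,\mathbf d(\mathcal W,\mathcal B)=\rho\,\nabla\mathcal L(\mathcal W).
\tag{4}
$$

### A.1 Proof of Theorem 5.1

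*Proof.* Write $\mathcal W=\mathcal W^{(R)}$ and $\mathbf d=\mathbf d(\mathcal W^{(R)},\mathcal B_R)$. The function $\varphi(t)=\mathbb E\,\mathcal L(\mathcal W-t\mathbf d)$ is a finite average of differentiable functions. By the mean value theorem, there is a number $\tau\in(0,\eta)$ such that

$$
\mathbb E\langle\nabla\mathcal L(\mathcal W-\tau\mathbf d),\mathbf d\rangle
=\frac{\varphi(0)-\varphi(\eta)}{\eta}
=\frac{\mathcal L(\mathcal W^{(1)})-\mathbb E\,\mathcal L(\mathcal W^{(N+1)})}{N\eta}
\le\frac{\Delta}{N\eta}.
\tag{5}
$$

The second equality holds because $\varphi(0)$ averages the expected loss over times $1,\dots,N$, and $\varphi(\eta)$ averages it over times $2,\dots,N+1$.

Each $\mathcal B_k$ is independent of $\mathcal W^{(k)}$ and has the same distribution, so $\mathcal B_R$ is a uniform batch independent of $\mathcal W$. Using (4), then Cauchy–Schwarz with assumption 3, and then (5) with assumption 4, we obtain

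$$
\rho\,\mathbb E\|\nabla\mathcal L(\mathcal W)\|^2
=\mathbb E\langle\nabla\mathcal L(\mathcal W),\mathbf d\rangle
\le\mathbb E\langle\nabla\mathcal L(\mathcal W-\tau\mathbf d),\mathbf d\rangle+\gamma\tau\,\mathbb E\|\mathbf d\|^2
\le\frac{\Delta}{N\eta}+\gamma G^2\eta.
\tag{6}
$$

This is (3). For the stated $\eta$ and $N$, each of the last two terms is at most $\rho\varepsilon^2/2$. Therefore $\mathbb E\|\nabla\mathcal L(\mathcal W)\|\le(\mathbb E\|\nabla\mathcal L(\mathcal W)\|^2)^{1/2}\le\varepsilon$. $\qquad\blacksquare$

**Remark A.1.** The proof needs only independent, identically distributed batches of size $b$ with $\Pr(i\in\mathcal B)=b/n$. It therefore also covers uniform sampling from a precomputed partition into equal parts. The derivation of (4) applies unchanged to any message passing layer in which $g$ supplies the out-of-batch embeddings, and it never differentiates $g$.

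## B Limitations

The simplification is substantial relative to the original proof and modest relative to Reddi et al. (2016), whose argument is already short. All three proofs rest on the same fact: a loss bounded below cannot keep decreasing at a fixed rate. Our contribution is the order of the argument, which removes the intermediate statements. We know of no earlier proof arranged this way, although an argument this elementary may be folklore.

The last term of (3) is twice the one obtained from the argument of Reddi et al. This factor can be removed at the cost of one integral. The first two steps of (6) give $\rho\,\mathbb E\|\nabla\mathcal L(\mathcal W)\|^2\le-\varphi'(t)+\gamma G^2t$ for every $t\ge0$. Averaging over $t\in[0,\eta]$ yields the bound $\Delta/(N\eta)+\gamma G^2\eta/2$.

Like the original theorem, Theorem 5.1 assumes exact message invariance. Section 4.2 shows that a fitted linear map that violates (2) can prevent convergence.
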